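\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{aspt}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\Error}{\mathcal{E}}
\newcommand{\Xhat}{\widehat{\mathcal{X}}}
\newcommand{\Hhat}{\widehat{H}}
\newcommand{\Phat}{\widehat{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{A short proof of the error bounds for\\ likelihood-informed subspace methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
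A likelihood-informed subspace (LIS) method approximates a posterior density by averaging the likelihood, or its square root, over the directions that the data hardly affect. The main theorem of Cui and Tong bounds the resulting Hellinger error, and the error in posterior expectations, by the residual trace of a gradient Gram matrix. We prove this theorem in half a page, for both approximations at once and with the stated constants. After one use of the assumed Poincar\'e inequality, the Hellinger bound takes one line, and the bound on expectations follows by adding and subtracting a single term. The argument also recovers a factor $\sqrt2$ that the original proof leaves unjustified. We then pass to subspaces estimated from samples, and show on two examples that neither constant in the theorem can be lowered.
\end{abstract}

\section{Introduction}

Bayesian inverse problems lead to target densities on $\reals^d$ of the form
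\[
\pi(x)=\frac1Z\,f(x)\mu(x),\qquad Z=\int f(x)\mu(x)dx<\infty,
\]
with a tractable \emph{reference} density $\mu$ and a \emph{likelihood} function $f$, which we take to be positive and $C^1$. Sampling from $\pi$ is costly when $d$ is large. Often, however, $f$ varies appreciably in only a few directions. LIS methods \cite{CKB16,CMMSS14,ZCLSM22} find these directions and confine the expensive computations to them. The basic guarantee for this reduction under a Poincar\'e inequality is Theorem 2.4 of Cui and Tong \cite{CT22}. The purpose of this note is to simplify its proof. All numbering and comments concerning \cite{CT22} refer to the arXiv version.

\subsection{Subspaces and Gram matrices}

Let $\calX_r\subseteq\reals^d$ be a subspace of dimension $d_r$. Let $P_r$ be the orthogonal projector onto it and $P_\bot=I-P_r$, and write $x_r=P_rx$ and $x_\bot=P_\bot x$. The variation of the likelihood is recorded by the Gram matrices
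\[
H_0=\E_\mu\big[\nabla\log f\,\nabla\log f^\top\big],\qquad
H_1=\E_\pi\big[\nabla\log f\,\nabla\log f^\top\big].
\]
The part of a matrix $H$ that $\calX_r$ misses is the residual $\res(\calX_r,H)=\tr(P_\bot HP_\bot)$. In particular, with $|\cdot|$ the Euclidean norm,
\[
\res(\calX_r,H_1)=\E_\pi\big[|P_\bot\nabla\log f|^2\big].
\]
Among subspaces of dimension $d_r$, the span of the leading eigenvectors of $H$ has the smallest residual. This is the subspace that LIS methods select.

\subsection{Approximation via marginalization}

For a function $a$ on $\reals^d$, a bar denotes its average under the conditional reference density:
\[
\bar a(x_r)=\int a(x_r+x_\bot)\,\mu(x_\bot|x_r)dx_\bot .
\]
Being a conditional expectation, $a\mapsto\bar a$ is an orthogonal projection in $L^2(\mu)$.

\begin{defn}[Marginal and radical likelihoods \cite{CT22}]
With $g=\sqrt f$ and $Z_g=\E_\mu[\bar g^2]$, the approximate target densities are
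\[
\varphi_f(x)=\frac1Z\,\bar f(x_r)\mu(x),\qquad
\varphi_g(x)=\frac1{Z_g}\,\bar g(x_r)^2\mu(x).
\]
\end{defn}

The accuracy of an approximation $\varphi$ is measured by the Hellinger distance and by the estimation error for a test function $h$:
\[
D_H(\pi,\varphi)^2=\frac12\int\big(\sqrt{\pi}-\sqrt{\varphi}\big)^2dx,\qquad
\Error_h(\pi,\varphi)=\big|\E_\pi[h]-\E_\varphi[h]\big|.
\]

\subsection{Related work and main contributions}

This note makes three contributions.
\begin{enumerate}[1.]
\item \textbf{One short proof for all claims.} Section \ref{sec:accuracy} proves \cite[Theorem 2.4]{CT22} with no auxiliary lemma. The main step is the identity
\begin{equation}\label{eq:key}
u^2-v^2=u\,(u-tv)-v\,(v-tu),
\end{equation}
where $u^2$ and $v^2$ are the target and its approximation divided by $\mu$. We choose the function $t$ so that both brackets have the same $L^2(\mu)$ norm, and this norm is exactly what the Poincar\'e inequality controls.
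\item \textbf{The stated constants.} The proof reaches the constant stated in \cite{CT22} for $\Error_h$, which the argument given there misses by a factor $\sqrt2$. Section \ref{sec:examples} shows that this constant and the one for $D_H$ are optimal.
\item \textbf{Estimated subspaces.} Section \ref{sec:sample} combines the theorem with a standard argument to recover the error bound for a sampled Gram matrix.
\end{enumerate}
The calculations for the examples are placed in the Appendix. We do not revisit the results of \cite{CT22} on averaging $\log f$, on Monte Carlo marginalization, or on samplers.

In \cite{CT22}, the Hellinger bounds for $\varphi_f$ and $\varphi_g$ come from two separate calculations, the second of which requires a comparison of $Z$ with $Z_g$. The bound on $\Error_h$ is then deduced from Lemma A.1 of that paper, which reads
\begin{equation}\label{eq:printed}
\Error_h(\pi,\varphi)\le\sqrt{2\E_\pi[h^2]+2\E_\varphi[h^2]}\;D_H(\pi,\varphi).
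\end{equation}
With the factor $\frac12$ in the definition of $D_H^2$, this inequality needs an extra $\sqrt2$ on the right; Proposition \ref{prop:examples} gives a counterexample to \eqref{eq:printed}. From \cite{CT22} we keep the use of the Poincar\'e inequality on $\sqrt f$ and the inequality $\bar g^2\le\bar f$. The first of these ideas appears earlier, without subspaces, in \cite{GLWY09} and \cite[Appendix J]{HCKB18}.

Hellinger bounds for LIS were developed further in \cite{CDZ21,LCLMZ24,LMZ23}. Put $\delta=\frac\kappa4\res(\calX_r,H_1)$, where $\kappa$ is the Poincar\'e constant, and suppose $0<\delta\le1$. For $\varphi_g$, Li, Marzouk and Zahm \cite[Theorem 3.5]{LMZ23} use the exact formula $D_H^2=1-\sqrt{Z_g/Z}$ to improve the bound $D_H^2\le\delta$ of \cite{CT22} to $1-\sqrt{1-\delta}$. That single claim thus already has a short proof, and our Hellinger step is a variant of it that covers $\varphi_f$ as well. For $\varphi_f$, their Proposition 2.2 leads to $2-2\sqrt{1-\delta}$, which exceeds $\delta$. Neither bound, inserted in the corrected form of \eqref{eq:printed}, gives the stated constant for $\Error_h$.

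The closest precedent for our treatment of $\Error_h$ is an inequality of Fleming \cite[Appendix I]{Fle01}, also obtained by Nishiyama \cite{Nis20}. It bounds a difference of means by $\tan\theta$ times the sum of the standard deviations, where $\cos\theta=1-D_H^2$. One could repair the original proof with it, by passing from variances to second moments and applying the result globally for $\varphi_g$ and conditionally on $x_r$ for $\varphi_f$. Our multiplier $t$ plays the role of $\cos\theta$, and identity \eqref{eq:key} replaces both Fleming's inequality and these further steps.

\section{Accuracy of the approximate target densities}
\label{sec:accuracy}

The only hypothesis on the reference density is that of \cite[Assumption 2.1]{CT22}.

\begin{aspt}\label{aspt:poincare}
There is a constant $\kappa$ such that, for every $x_r$ and every $C^1$ function $a$,
\[
\var_{\mu(x_\bot|x_r)}[a]\le\kappa\int|\nabla a(x_r+x_\bot)|^2\,\mu(x_\bot|x_r)dx_\bot .
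\]
\end{aspt}

Here $\nabla a$ may be replaced by $P_\bot\nabla a$: fix $x_r$ and apply the assumption to $y\mapsto a(x_r+P_\bot y)$. The next statement comprises all claims of \cite[Theorem 2.4]{CT22}.

\begin{thm}\label{thm:main}
Let $\calX_r$ be any subspace for which Assumption \ref{aspt:poincare} holds, and let $s\in\{f,g\}$.
\begin{enumerate}[1)]
\item The Hellinger distance satisfies
\[
D_H(\pi,\varphi_s)\le\tfrac12\sqrt{\kappa\,\res(\calX_r,H_1)}.
\]
\item For every $h\in L^2(\pi)\cap L^2(\varphi_s)$, the estimation error satisfies
\[
\Error_h(\pi,\varphi_s)\le\sqrt{\tfrac\kappa2\big(\E_\pi[h^2]+\E_{\varphi_s}[h^2]\big)\res(\calX_r,H_1)}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\mu)$. The functions $u=\sqrt{f/Z}$ and $v=\sqrt{\varphi_s/\mu}$ are positive unit vectors. Since $\nabla u=\frac12u\nabla\log f$, averaging Assumption \ref{aspt:poincare} over $x_r$ gives
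\begin{equation}\label{eq:eps}
\varepsilon^2:=\|u-\bar u\|^2\le\kappa\,\E_\mu\big[|P_\bot\nabla u|^2\big]=\frac\kappa4\,\res(\calX_r,H_1).
\end{equation}
The ratio $t=\bar u/v$ satisfies
\begin{equation}\label{eq:t}
t\le1\qquad\text{and}\qquad\|tu\|=\|tv\|.
\end{equation}
Indeed, if $s=g$, then $v=\bar u/\|\bar u\|$, so $t$ is the constant $\|\bar u\|\le1$. If $s=f$, then $v^2=\overline{u^2}\ge\bar u^2$, and $\E_\mu[t^2u^2]=\E_\mu[t^2\,\overline{u^2}]$ because $t$ depends only on $x_r$.

\smallskip\noindent
\textbf{Proof of claim 1).} Since $v\ge\bar u$ and $\bar u$ is orthogonal to $u-\bar u$,
\[
D_H(\pi,\varphi_s)^2=\langle u,u-v\rangle\le\langle u,u-\bar u\rangle=\varepsilon^2,
\]
and \eqref{eq:eps} gives the claim.

\smallskip\noindent
\textbf{Proof of claim 2).} By \eqref{eq:t} and $tv=\bar u$,
\[
\|v-tu\|^2=1-2\langle u,tv\rangle+\|tu\|^2=\|u-tv\|^2=\varepsilon^2 .
\]
Integrate \eqref{eq:key} against $h\mu$ and use the Cauchy--Schwarz inequality:
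\[
\Error_h(\pi,\varphi_s)=\big|\langle hu,u-tv\rangle-\langle hv,v-tu\rangle\big|
\le\varepsilon\big(\|hu\|+\|hv\|\big)
\le\varepsilon\sqrt{2\E_\pi[h^2]+2\E_{\varphi_s}[h^2]}.
\]
Again \eqref{eq:eps} gives the claim.
\end{proof}

\begin{rem}
If $f$ is bounded, then $\pi\le Z^{-1}(\sup f)\,\mu$. Both claims therefore hold with $Z^{-1}(\sup f)\,\res(\calX_r,H_0)$ in place of $\res(\calX_r,H_1)$, as in \cite[Remark 2.5]{CT22}.
\end{rem}

\section{Subspaces from sample-based Gram matrices}
\label{sec:sample}

In practice $H_1$ is replaced by a Monte Carlo estimate. Draw i.i.d.\ samples $X^1,\dots,X^m$ from a density $\nu$ that is positive wherever $\pi$ is, and set
\[
\Hhat_1=\frac1m\sum_{i=1}^m\nabla\log f(X^i)\nabla\log f(X^i)^\top\frac{\pi(X^i)}{\nu(X^i)},\qquad
V=m\,\E_\nu\big[\|\Hhat_1-H_1\|_F^2\big].
\]
Here $\E_\nu$ averages over the samples, $\|\cdot\|_F$ is the Frobenius norm, and $H_1$ and $V$ are assumed finite. Let $\calX_r$ and $\Xhat_r$ be $d_r$-dimensional leading eigenspaces of $H_1$ and $\Hhat_1$, and let $\hat\varphi_s$ be the approximation built on $\Xhat_r$. The following result contains both bounds of \cite[Corollary 4.3, claim 1)]{CT22}, with the sampling term in the first of them halved. Its proof is the usual empirical risk minimization argument for principal components; see \cite{RW20} and the references there.

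\begin{cor}
Suppose Assumption \ref{aspt:poincare} holds almost surely for $\Xhat_r$ with a fixed $\kappa$. For bounded $h$ and $s\in\{f,g\}$,
\[
\big(\E_\nu[\Error_h(\pi,\hat\varphi_s)]\big)^2\le\frac\kappa2\Big(\E_\pi[h^2]+\E_\nu\big[\E_{\hat\varphi_s}[h^2]\big]\Big)
\bigg(\E_\nu\big[\res(\Xhat_r,\Hhat_1)\big]+\sqrt{\frac{d_rV}{m}}\bigg).
\]
Moreover, $\E_\nu[\res(\Xhat_r,\Hhat_1)]\le\res(\calX_r,H_1)$.
\end{cor}

\begin{proof}
The orthogonal projector $\Phat_r$ onto $\Xhat_r$ has Frobenius norm $\sqrt{d_r}$, and $\E_\nu[\Hhat_1]=H_1$. Hence
\[
\E_\nu\big[\res(\Xhat_r,H_1)-\res(\Xhat_r,\Hhat_1)\big]
=\E_\nu\big[\tr\big(\Phat_r(\Hhat_1-H_1)\big)\big]\le\sqrt{d_rV/m}.
\]
The first bound follows from Theorem \ref{thm:main} for $\Xhat_r$ and the Cauchy--Schwarz inequality for $\E_\nu$. For the second, take expectations in $\res(\Xhat_r,\Hhat_1)\le\res(\calX_r,\Hhat_1)$.
\end{proof}

\section{Examples}
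\label{sec:examples}

Two explicit examples test the constants in Theorem \ref{thm:main}. Take $d=2$, $d_r=1$, a density $\mu_2$ on $\reals$, and
\[
\mu=\mathcal N(0,1)\otimes\mu_2,\qquad f(x)=\exp(-x_1^2+bx_2),\qquad 0<b<1.
\]
Let $\calX_r$ be the leading eigenspace of $H_1$. We use two classical facts: the inequality $\var_{\mu_2}[a]\le\kappa\,\E_{\mu_2}[(a')^2]$ holds with $\kappa=1$ for the standard Gaussian density, and with $\kappa=4$ for the Laplace density $\frac12e^{-|x_2|}$ \cite{BL97}.

\begin{prop}\label{prop:examples}
In this setting, the following hold for $s\in\{f,g\}$.
\begin{enumerate}[1)]
\item For the Laplace density, the ratio of the two sides in claim 1) of Theorem \ref{thm:main} tends to one as $b\to1$.
\item For the Gaussian density and $h(x)=x_2$, the ratio of the two sides in claim 2) tends to one as $b\to0$. Inequality \eqref{eq:printed} fails for every $b\in(0,1)$.
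\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:examples}.
\end{proof}

\section{Conclusion}

The LIS error bounds for $\varphi_f$ and $\varphi_g$ rest on the two properties in \eqref{eq:t}. The first gives the Hellinger bound. The second, through identity \eqref{eq:key}, bounds the estimation error directly and with the optimal constant. Gradients and the linearity of $x\mapsto x_r$ enter only in \eqref{eq:eps}, so any other estimate of $\|u-\bar u\|$ can be used in its place. We do not know whether a similar choice of $t$ can handle the approximation that averages $\log f$.

\appendix
\section{Proof of Proposition \ref{prop:examples}}
\label{app:examples}

Under $\pi$ the two coordinates are independent. The first is $\mathcal N(0,\frac13)$, and the second has density proportional to $e^{bx_2}\mu_2(x_2)$. Since $\nabla\log f=(-2x_1,b)^\top$, we get $H_1=\operatorname{diag}(\frac43,b^2)$. Thus $\calX_r$ is the first coordinate axis, and
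\[
\res(\calX_r,H_1)=b^2,\qquad
\varphi_f=\varphi_g=\mathcal N(0,\tfrac13)\otimes\mu_2,\qquad
D_H(\pi,\varphi_s)^2=1-\frac{L(b/2)}{\sqrt{L(b)}},
\]
where $L(b)=\int e^{bx_2}\mu_2(x_2)dx_2$.

\smallskip\noindent
\textbf{Proof of claim 1).} Here $L(b)=(1-b^2)^{-1}$, so $D_H(\pi,\varphi_s)\to1$ as $b\to1$. With $\kappa=4$ the upper bound equals $b$, which has the same limit.

\smallskip\noindent
\textbf{Proof of claim 2).} Here the second coordinate is $\mathcal N(b,1)$ under $\pi$. Hence $\Error_h(\pi,\varphi_s)=b$ and $\E_\pi[h^2]+\E_{\varphi_s}[h^2]=2+b^2$. With $\kappa=1$ the upper bound equals $b\sqrt{1+b^2/2}$, which gives the limit. Finally, $L(b)=e^{b^2/2}$ yields $D_H^2=1-e^{-b^2/8}\le b^2/8$. The right side of \eqref{eq:printed} is therefore at most $\frac b2\sqrt{2+b^2}<b$. \qed

\end{document}
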